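# On the Error Surface of Neural Networks that Classify Data Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Frasconi, Gori and Sperduti stated that a recurrent network able to classify a set of directed ordered acyclic graphs has no suboptimal local minima if it has at least one hidden unit for each distinct substructure. Under the same hypotheses, we give a short proof that every weight configuration is joined to a zero of the error by a polygonal path on which the error never increases. The proof uses only linear dependence. This establishes the theorem when a local minimum means a point from which lower error cannot be reached without climbing. If every point that minimizes the error in some neighborhood is counted, the statement is false, even for tanh units and unlabelled graphs, as we show by counterexample.

## 1 Introduction

A recurrent network can classify trees and acyclic graphs by computing the state of each vertex from its label and the states of its children [Sperduti and Starita, 1997]. Training leads to a non-convex error function, and one would like to know how many hidden units suffice to remove its traps. Frasconi, Gori and Sperduti [1997, Theorem 1] answered that the number of distinct substructures in the training set is enough. Gori and Sperduti [2005] later proposed refined indices.[^1]

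The 1997 proof is a sketch based on the gradient equations. It asserts that the matrix of hidden states almost surely has full rank, follows the backpropagated errors through nested graphs, and treats singular configurations by continuity. It does not define a local minimum. One of its acknowledged precedents is the work of Poston *et al.* [1991] on feedforward networks, where the absence of local minima has the sense that a point

> "... cannot be separated from a so called 'good' point by a barrier of any positive height"

(as quoted and discussed by Petzka and Sminchisescu [2018]). The definition matters. Yu and Chen [1995] claimed the feedforward result for the usual neighborhood definition, and Ding, Li and Sun [2019] refuted it.

In this paper we prove the theorem in the barrier sense, with the original bound and no additional assumption. We also show that it cannot hold in the neighborhood sense.

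The closest earlier proof is that of Venturi, Bandeira and Bruna [2018, Theorem 7 and Corollary 8] for one hidden feedforward layer; see also Nguyen [2019]. From these works we borrow the idea of disconnecting a linearly redundant unit and giving it new incoming weights. Their theorems do not cover recurrent networks, where weights are shared and a unit can read only what the other units currently compute. The step added here is to run a zero-error network from the zero state and copy the first feature it produces outside the span of the current ones. This resembles the reachable-subspace argument of linear systems theory, and it removes the need to prove that full rank is ever attained.

## 2 Recurrent networks on ordered acyclic graphs

We recall the three components of the model, in matrix form.

- *Learning environment.*

  The data are finite directed ordered acyclic graphs (DOAGs) $\mathcal U_1,\dots,\mathcal U_L$, each with a target $d^+$ or $d^-$. Every vertex has a label in $\mathbb R^m$ and an ordered list of at most $O$ children. Every graph has a root, or supersource, from which all its vertices can be reached.

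  A vertex and its descendants form a *sub-DOAG*. Let $S$ be the set of sub-DOAGs of the data, up to isomorphisms preserving labels and the order of children.[^2] Define matrices $U,C_1,\dots,C_O$ with columns indexed by $S$. Column $s$ of $U$ is the label of the root of $s$, followed by a $1$ for the bias. Column $s$ of $C_r$ is the coordinate vector in $\mathbb R^S$ of the $r$-th child of $s$, or zero if that child is absent.

- *Network.*

  There are $n$ hidden units, with a bounded $C^2$ activation function $f$ satisfying $f'>0$. The weights are $\theta=(W,V_1,\dots,V_O,M,c)$, where $W$ is $n\times(m+1)$, each $V_r$ is $n\times n$, $M$ is $1\times n$, and $c$ is the output bias. Applying $f$ entrywise, put
  $$F_\theta(Y)=f\Big(WU+\sum_{r}V_rYC_r\Big).$$
  The *state matrix* $X$, whose column $s$ is the hidden state at the root of $s$, is computed from the leaves upward by the rule $X=F_\theta(X)$. Column $s$ of $F_\theta(Y)$ depends only on the columns of $Y$ indexed by children of $s$. Induction on height therefore gives:

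  **(F)** *Iterating $F_\theta$ from any matrix reaches $X$ in finitely many steps. In particular, $X$ is the only fixed point of $F_\theta$.*

  The output on $\mathcal U_l$ is $f(z_l)$, where $z_l=Mx_l+c$ and $x_l$ is the column of $X$ indexed by $\mathcal U_l$.

- *Cost index.*

  The error is
  $$E(\theta)=\sum_{l=1}^L e_l(z_l),\qquad e_l(z)=\beta_\pm\big(f(z)-d^\pm\big),$$
  with the sign given by the class of $\mathcal U_l$. The function $\beta_+$ vanishes on $[0,\infty)$ and elsewhere is positive with negative derivative. The function $\beta_-$ vanishes on $(-\infty,0]$ and elsewhere is positive with positive derivative. Thus each $e_l$ is **nonnegative and monotone**. The *quadratic threshold cost* has $\beta_\pm(\alpha)=\alpha^2$ wherever it is nonzero.

## 3 The bound on the hidden units

**Definition 1** The *power pointer* of the data is $N=|S|$. It is written $\mathcal D_L\!\Uparrow$ in [Frasconi *et al.*, 1997].

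**Definition 2** A configuration is a *pointwise local minimum* if it minimizes $E$ on some neighborhood. It is a *trapping local minimum* if, in addition, no continuous path on which $E$ is non-increasing leads from it to a smaller value of $E$.

**Theorem 1** *Suppose that $n\ge N$ and that $E(\theta^*)=0$ for some $\theta^*$. Then every configuration is joined to a zero of $E$ by a path of at most $2N+1$ line segments on which $E$ is non-increasing. In particular, every trapping local minimum has $E=0$.*

*Proof:* see Appendix A. □

It follows that no strict local minimum has positive error, and that every connected component of every sublevel set $\{E\le a\}$ contains a zero of $E$.

**Definition 3** The data form a *Chinese box* if every element of $S$ is one of the training graphs.

**Corollary 1** *For a Chinese box on which zero error is attainable, the conclusion of Theorem 1 holds whenever $n\ge L$.*

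*Proof:* Here $N\le L$. □

The next two examples show that "trapping" cannot be replaced by "pointwise". They play no part in the proof of the theorem. Both use identical hidden units with output weights of one sign, a device found in [Fukumizu and Amari, 2000; Petzka and Sminchisescu, 2018]; see also [Ding *et al.*, 2019].

**Example 1** Take $f=\tanh$ and the quadratic threshold cost, with $d^+=1/2$ and $d^-=-1/4$. The data are three single vertices with labels $u=-1,0,1$, of which only the middle one is positive. Then $N=3$, and we allow any $n\ge3$. The output activation is
$$z(u)=c+\sum_i M_i\tanh(b_i+w_iu).$$
The even function $\tanh(u+1)-\tanh(u-1)$ is larger at $0$ than at $\pm1$, so an affine rescaling of it attains $E=0$.

Now set $w_i=0$, $b_i=-1$, $M_i=1$ and $c=n\tanh1$. Then $z\equiv0$ and $E=3/8$. At all nearby weights, the $M_i$ are positive and the hidden activations are negative, where $\tanh$ is convex. Hence $z(-1)+z(1)\ge2z(0)$. Each cost $(\tanh z-d)^2$ has first derivative $-2d$ and second derivative $2$ at $z=0$, so locally it lies above its tangent. Therefore, throughout a neighborhood,
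$$E\ \ge\ \tfrac38+\tfrac12z(-1)-z(0)+\tfrac12z(1)\ \ge\ \tfrac38 .$$
This is a pointwise local minimum with positive error.

**Example 2** The failure persists when only topology distinguishes the graphs. Take $f=\tanh$ and the quadratic threshold cost with $d^\pm=\pm1/2$. Appendix B constructs a set of distinct DOAGs, with all labels zero, such that for every sufficiently large $n$ the error has both a zero and a pointwise local minimum of positive value.

## 4 Conclusions

As many hidden units as distinct sub-DOAGs suffice to reach zero error from any starting point without climbing, provided zero error is attainable. The proof needs no derivatives, no genericity argument and no nonsingularity of the weights. It holds for an arbitrary hidden activation function and any nonnegative monotone costs $e_l$. The examples mark the limit of the result: non-strict local minima can remain, so the bound alone does not guarantee that gradient descent succeeds.

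## Appendix

### A. Proof of Theorem 1

Stars denote quantities belonging to $\theta^*$. Let $\theta$ be the current configuration, $X$ its state matrix, and $H\subseteq\mathbb R^N$ the row space of $X$. A matrix has all its rows in $H$ exactly when it has the form $AX$. There are two cases.

1. *All rows of $X^*$ lie in $H$.*

   Write $X^*=AX$ and move $(M,c)$ along a segment to $(M^*A,c^*)$. Each $z_l$ moves affinely to $z_l^*$. Along the segment, $e_l(z_l)$ is monotone, nonnegative and ends at $0$, so it is non-increasing. This completes the path.

2. *Some row of $X^*$ lies outside $H$.*

   By (F), the iterates of $F_{\theta^*}$ lead from the zero matrix to $X^*$. Consider the first step that produces a row outside $H$. It gives a matrix $A$ and an index $j$ such that
   $$g=\text{row $j$ of }F_{\theta^*}(AX)\ \notin H .$$
   Also $\operatorname{rank}X<N\le n$, so some row $i$ of $X$ is a linear combination of the others. Equivalently, $X=PX$ for a matrix $P$ whose $i$-th column is zero. We make unit $i$ compute $g$, in two moves.

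   (a) *Disconnect unit $i$.* Move along the segment taking each $V_r$ to $V_rP$ and $M$ to $MP$. The products $V_rX$ and $MX$ stay constant. By (F), $X$ remains the state matrix, and so $E$ is constant. At the end, column $i$ of $M$ and of every $V_r$ is zero.

   (b) *Reassign unit $i$.* Move along the segment taking row $i$ of $W$ to row $j$ of $W^*$, and row $i$ of each $V_r$ to row $j$ of $V_r^*AP$. Column $i$ of every $V_r$ stays zero. For $\eta$ on this segment, $F_\eta(X)$ agrees with $X$ outside row $i$, and $F_\eta$ ignores row $i$ of its argument. Thus $F_\eta(X)$ is a fixed point of $F_\eta$, and by (F) it is the state matrix. Since $M$ also ignores row $i$, the error is constant. At the end, row $i$ equals $g$, because $APX=AX$.

   The other rows still span $H$, so the rank of the state matrix has increased by one.

The rank cannot exceed $N$. Hence Case 2 occurs at most $N$ times, after which Case 1 finishes the path. □

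### B. Construction for Example 2

*An inequality.* For $j\ge1$, the values of $f,f',f''$ at $j\ln2$ are the rational numbers
$$t_j=\frac{4^j-1}{4^j+1},\qquad p_j=1-t_j^2,\qquad q_j=-2t_jp_j .$$
The seven sequences $1,\ t_j,\ p_j,\ jp_j,\ q_j,\ jq_j,\ j^2q_j$ are linearly independent. Indeed, a nontrivial relation would read $\pi_0(t_j)+j\pi_1(t_j)+j^2\pi_2(t_j)=0$, with polynomials $\pi_a$ not all zero. Divide them by their largest common power of $1-t$. Since $1-t_j=O(4^{-j})$, the nonzero polynomial $\pi_0(1)+j\pi_1(1)+j^2\pi_2(1)$ would then tend to zero as $j\to\infty$, which is impossible.

Fix $k\ge7$ such that the sequences are independent on $1\le j\le k$. Below, $y$ ranges over the nonzero vectors of $\{0,1\}^k$, and $j=|y|$ is the number of ones in $y$. By independence, there are rationals $\rho_1,\dots,\rho_k$, not all zero, with
$$\sum_y\rho_j=\sum_y\rho_jt_j=\sum_y\rho_jp_j=\sum_y\rho_j\,jp_j=0,\qquad \sum_y\rho_jq_jj^a=\sum_yj^a\quad(a=0,1,2).\tag{1}$$
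If $\alpha$ is an affine function of $y$, the means of $\alpha$ and $\alpha^2$ on $\{|y|=j\}$ are polynomials in $j$ of degree at most one and two, respectively. Taylor's formula and (1) therefore give, for all sufficiently small affine $\alpha$,
$$G(\alpha):=\sum_y\rho_jf\big(j\ln2+\alpha(y)\big)=\tfrac12\sum_y\alpha(y)^2+O\big(\max_y|\alpha(y)|^3\big)\ \ge\ 0.\tag{2}$$

*Targets.* Assign level $j$ to the negative class if $\rho_j>0$ and to the positive class if $\rho_j<0$. Omit it if $\rho_j=0$. Write $e_j$ for the corresponding cost.

Let $\lambda=D\ln\kappa$, where $D$ is a positive common denominator of $t_1,\dots,t_k$ and $\kappa>1$ is rational. Then each $\tanh(\lambda t_j)$, and hence each $e_j'(\lambda t_j)$, is rational. Choose $\kappa$ so close to $1$ that, at $\lambda t_j$, both $e_j$ and $e_j''$ are positive and $e_j'$ has the sign of $\rho_j$. There are then positive integers $K$ and $\nu_j$ such that, on every retained level,
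$$\nu_j\,e_j'(\lambda t_j)=K\rho_j.\tag{3}$$

*Graphs.* Choose an integer $R$ larger than $k$ and all the $\nu_j$. Take a root with $R$ children, each having a single leaf child. For $1\le h\le R$, let $B_h$ be obtained by merging the first $h$ leaves into one. The $B_h$ are distinct, but they share the same root state under any weights.[^3]

For each $y$ on a retained level and each $h\le\nu_j$, include a training graph $T_{y,h}$ in the class of level $j$. Its root has $k$ children, of which the $r$-th is a copy of $B_h$ if $y_r=1$ and a leaf otherwise. These graphs are distinct. The activation of each unit at the root of $T_{y,h}$ is an affine function of $y$, independent of $h$, with coefficients continuous in the weights.

*The local minimum.* Set all hidden biases to $k\ln2$ and put $V_1=\dots=V_k=-(\ln2/t_k)I$. In every unit, leaves have state $t_k$, and the children of the root of $B_h$ have state $t_{k-1}\ne0$. Put $V_r=0$ for $r>k+1$, and choose $V_{k+1}$ to be the multiple of $I$ that gives $B_h$ root state zero. Every activation at the root of $T_{y,h}$ is now $j\ln2$. Finally, put $M_i=\lambda/n$ and $c=0$.

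This configuration $\theta_0$ has output activations $\lambda t_j$, so $E(\theta_0)>0$. At a nearby $\theta$, all $M_i$ are positive, and unit $i$ has root activation $j\ln2+\alpha_i(y)$ with $\alpha_i$ small and affine. Write $z_y$ for the output activation. Local convexity of the $e_j$ and (1)–(3) give
$$E(\theta)-E(\theta_0)\ \ge\ K\sum_y\rho_j(z_y-\lambda t_j)\ =\ K\sum_iM_i\,G(\alpha_i)\ \ge\ 0 .$$

*Zero error.* Let $n\ge k$, and keep the incoming weights of unit 1 as in $\theta_0$. This unit reads only itself, and its states at the children of the root sum to $(k-j)t_k$. Unit $i$, for $2\le i\le k$, can therefore be given root activation $\gamma(j-i+\frac12)$ for any $\gamma$.

As $\gamma\to\infty$, the resulting states tend to step functions which, together with the constant, form a basis of the functions on $\{1,\dots,k\}$. The states and the constant thus form a basis for large finite $\gamma$. The output activation can then be any function of $j$, so $E=0$ is attainable. All hypotheses of Theorem 1 hold for $n\ge\max(k,N)$. □

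[^1]: We have consulted only the abstract of the 2005 paper and make no claim about its refined bounds.

[^2]: The examples of Frasconi *et al.* count shapes only, since their vertices carry no information. When labels differ, they must enter the comparison, because the original argument also requires equivalent vertices to have equal states.

[^3]: For these data the state matrix has rank below $N$ at every configuration as soon as two different $B_h$ occur. So the full-rank assertion in the original sketch can fail for DOAGs with shared vertices.
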